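# Diagonalization and the Size of Rectangular Branch and Bound for Strictly Concave Quadratic Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Barrientos and Correa diagonalizes a quadratic function and then reduces the Lagrangian duality gap by subdividing a box. We determine how much can be gained by optimizing each of these two steps, for strictly concave problems with $n$ variables and $n+m$ inequalities, where $n$ is large and $1\le m\le n^{1/4}$. If the diagonalization is prescribed, the smallest tree has $n^{\Theta(\sqrt{mn})}$ leaves in the worst case. If it may be chosen, the worst case is $n^{\Theta(m\log n)}$. One random rotation attains the second bound, and a separate diagonalization for every box cannot improve on it. Both statements hold for all relative tolerances between $2^{-n}$ and $1$. In particular, no choice of diagonalizations and branching rule makes the method polynomial on a simplex.

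**Key words:** Concave quadratic programming, branch and bound methods, duality gap, lower bounds, random rotations

## 0. Introduction

This paper concerns the problem

$$\text{(QP)}\qquad \alpha=\min_{y\in\Omega}\ \phi(y),\qquad \phi(y)=\langle Qy,y\rangle+\langle c,y\rangle ,$$

where $\Omega=\{y\in\mathbb R^n: Ay\le b\}$ is nonempty and bounded and $Q$ is symmetric and negative definite. We write $\mathcal P(n,m)$ for the class of such problems with $n+m$ inequalities. Typical members have nonnegative variables and $m$ further constraints. The class $\mathcal P(n,1)$ contains the problems on a simplex.

Barrientos and Correa [2] treat quadratic programs of any inertia in two stages. They first make $\phi$ separable, by completing squares or by the procedure of Rosen and Pardalos [19]. They then cover $\Omega$ by boxes and solve a Lagrangian dual on each box, an idea that goes back to Falk [13] and Ben-Tal et al. [3] (see also [10]). Their analysis gives finite termination but no estimate of the number of boxes. The method leaves two choices open, the subdivision and the diagonalization, and we ask how far the best choices can improve it.

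Different decompositions of the objective have been compared numerically by Cambini and Sodini [7]. The guarantee of Vavasis [20], recently carried over to the Turing model by Del Pia [8], uses a number of subproblems exponential in the number of negative eigenvalues, which here is $n$. Work on the cluster problem [22] estimates the number of boxes near a minimizer. The exponential lower bounds of Jeroslow [14] and Dey et al. [9] concern integer programs in the unit cube. We know of no earlier subexponential bound for rectangular subdivision on $\mathcal P(n,1)$. Nor do we know of a superpolynomial lower bound on that class that is valid for all diagonalizations.

In Section 1 we state the main theorem, which gives matching bounds, up to constant factors in the exponent, for $m\le n^{1/4}$. Table I shows its content for a simplex.

*Table I.* Worst-case number of boxes on $\mathcal P(n,1)$, for relative tolerances in $[2^{-n},1]$.

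| Diagonalization | Subdivision | Boxes |
|---|---|---|
| prescribed | longest-edge bisection, as in [2] | $2^{\Omega(n)}$ |
| prescribed | best tree | $n^{\Theta(\sqrt n)}$ |
| one random rotation | best tree | $n^{\Theta(\log n)}$ |
| chosen separately for each box | best cover, overlaps allowed | $n^{\Theta(\log n)}$ |

Section 2 gives a general branching rule, modelled on the weighted majority algorithm of Littlestone and Warmuth [17]. The quantity that controls it is a form of Littlestone's mistake bound [16], and the leaves are counted as in Ehrenfeucht and Haussler [11]. Mistake bounds were used to estimate sup-norm covering numbers by Zhang [23].

In Section 3 we apply the rule in prescribed and in random coordinates. Random rotations were used earlier to improve $k$-d trees by Vempala [21].

Section 4 contains the two test problems that give the lower bounds. The second one shows that the best rectangular method can need $(\text{number of vertices})^{\Omega(\log n)}$ boxes.

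## 1. The Cost of Reducing the Duality Gap

We write $|\cdot|$ for the Euclidean norm and use natural logarithms. All implied constants are absolute, and "for large $n$" refers to an absolute threshold.

A *diagonalization* is an invertible linear change of variables after which $Q$ is diagonal. A *box* is a product $R=\prod_i[l_i,L_i]$ in the new variables. Rescaling the variables does not change the family of boxes, so we always normalize to

$$\phi(y)=-|y|^2+\langle c,y\rangle . \tag{1}$$

Given one normalized diagonalization, the others are exactly its compositions with orthogonal matrices. A *random diagonalization* is obtained by drawing this matrix from the Haar measure.

For a box $R$, let $r(R)$ be half the length of its diagonal, and put

$$\gamma(R)=\sup_{u\ge0}\ \min_{y\in R}\ \{\phi(y)+\langle u,Ay-b\rangle\},\qquad s_R(y)=\sum_{i=1}^n(y_i-l_i)(L_i-y_i).$$

Let $B$ be the smallest box containing $\Omega$, and let $\omega=\max_\Omega\phi-\alpha$ be the range of $\phi$. The first part of the next lemma is classical [13].

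**LEMMA 1.1.** *For every box $R$,*

$$\gamma(R)=\min\{\phi(y)-s_R(y):y\in R\cap\Omega\},$$

*where $\min\emptyset=+\infty$. Moreover, $0\le s_R\le r(R)^2$ on $R$, and $r(B)^2\le n\omega$.*

*Proof.* By (1), the function $\phi-s_R$ is affine, and it agrees with $\phi$ at the vertices of $R$. The Lagrangian is concave in $y$, so its minimum over $R$ is attained at a vertex. We may therefore replace $\phi$ by $\phi-s_R$ in $\gamma(R)$, and linear programming duality gives the formula.

The bounds on $s_R$ hold term by term. For $y,y'\in\Omega$ we have $\phi((y+y')/2)\ge\alpha+|y-y'|^2/4$. Hence every edge of $B$ has length at most $2\sqrt\omega$. □

We call $R$ *$\varepsilon$-fathomed* if $\gamma(R)\ge\alpha-\varepsilon$. A branch and bound method with tolerance $\varepsilon$ can discard $R$ on the basis of $\gamma(R)$ only if this holds, whatever feasible points it has found. By Lemma 1.1,

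$$R\text{ is }\omega\text{-fathomed}\quad\Longrightarrow\quad s_R\le2\omega\ \text{ on }R\cap\Omega. \tag{2}$$

A *cut* replaces a box $R$ by the nonempty sets among $R\cap\{y_i\le t\}$ and $R\cap\{y_i\ge t\}$, for any $i$ and $t$. A *tree* is obtained from a root box by successive cuts, and its final boxes are its *leaves*. We study two quantities.

- $\mathcal T(\varepsilon)$ is the least number of leaves of a tree with root $B$ whose leaves are all $\varepsilon$-fathomed. It depends on the diagonalization.
- $\mathcal C(\varepsilon)$ is the least number of $\varepsilon$-fathomed boxes that cover $\Omega$, when each box may belong to a different diagonalization.

Both are nonincreasing in $\varepsilon$, and $\mathcal C(\varepsilon)\le\mathcal T(\varepsilon)$ in every diagonalization.

**THEOREM 1.2.** *There are constants $c_0,C_0>0$ such that the following holds for large $n$ and all integers $1\le m\le n^{1/4}$.*

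*(i) Every problem in $\mathcal P(n,m)$ satisfies, in every diagonalization,*

$$\mathcal T(2^{-n}\omega)\le n^{C_0\sqrt{mn}}.$$

*Some problem in $\mathcal P(n,m)$ with $Q=-I$ satisfies, in its given coordinates,*

$$\mathcal T(\omega)\ge n^{c_0\sqrt{mn}}.$$

*(ii) Every problem in $\mathcal P(n,m)$ satisfies, with probability at least $1-1/n$ over a random diagonalization,*

$$\mathcal T(2^{-n}\omega)\le n^{C_0m\log n}.$$

*Some problem in $\mathcal P(n,m)$, whose feasible set is a product of $m$ standard simplices, satisfies*

$$\mathcal C(\omega)\ge n^{c_0m\log n}.$$

The upper bounds follow from Theorem 3.4. The lower bounds are Theorems 4.1 and 4.4.

## 2. A Branching Method

In this section the coordinates are fixed. For a probability vector $\lambda$ on a finite set $V\subset\mathbb R^n$, put

$$y(\lambda)=\sum_v\lambda_vv,\qquad \sigma(\lambda)^2=\sum_v\lambda_v|v-y(\lambda)|^2 .$$

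By (1),

$$\phi(y(\lambda))=\sum_v\lambda_v\phi(v)+\sigma(\lambda)^2. \tag{3}$$

In view of Lemma 1.1, we want every leaf that contains $y(\lambda)$ to have radius at most $\sigma(\lambda)$, up to the tolerance. This requirement involves many scales. We reduce it to the following property, which involves only one.

We say that a compact set $X\subset\mathbb R^n$ has *depth at most $M$* if there is a function $h$ on boxes, nondecreasing under inclusion, with these two properties.

(a) If $R$ meets $X$, then $h(R)\in[0,M]$. Otherwise $h(R)=-\infty$.

(b) For each $R$ meeting $X$ there is a box $G=\prod_i[l_i,L_i]$, called the *guess*, such that $r(G)\le1/8$ and $h(R')\le h(R)-1$ for every box $R'\subset R$ lying in one of the half-spaces $\{y_i\le l_i\}$, $\{y_i\ge L_i\}$.

For $v\in V$ let

$$U_v=\{0\}\cup\Big\{\frac{w-v}{|w-v|}:\ w\in V,\ w\ne v\Big\}.$$

**THEOREM 2.1.** *Suppose that $\operatorname{conv}U_v$ has depth at most $M$ for every $v\in V$. For every box $B$ and integer $T\ge1$ there is a tree with root $B$ and at most*

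$$\big(2n(T+1)\big)^{5M+5\log(T|V|)+1} \tag{4}$$

*leaves such that, whenever $R$ is a leaf and $y(\lambda)\in R$,*

$$r(R)\le\max\{\sigma(\lambda),\,2^{-T}r(B)\}. \tag{5}$$

*Proof.* We may assume $r(B)>0$. Put $\rho_j=2^{-j}r(B)$. For each pair $e=(v,\ell)$ with $v\in V$ and $0\le\ell<T$, let

$$X_e=v+2\rho_\ell\operatorname{conv}U_v .$$

Translation and scaling give a function $h_e$ for $X_e$ with properties (a) and (b), except that the guesses now have radius at most $\rho_\ell/4$.

We first show that

$$\sigma(\lambda)\le\rho_\ell\quad\Longrightarrow\quad y(\lambda)\in X_{(v,\ell)}\ \text{ for some }v\in V. \tag{6}$$

Indeed, $\sum_{v,w}\lambda_v\lambda_w|w-v|^2=2\sigma(\lambda)^2$. So some $v$ satisfies $\sum_w\lambda_w|w-v|\le\sqrt2\,\sigma(\lambda)\le2\rho_\ell$. Since $0\in U_v$, the vector $y(\lambda)-v=\sum_w\lambda_w(w-v)$ lies in $2\rho_\ell\operatorname{conv}U_v$.

The construction works with *states* $(R,j)$, where $R$ is a box, $0\le j\le T$ and $r(R)\le\rho_j$. It starts from $(B,0)$. The *weight* of a state is

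$$w(R,j)=\sum_{v\in V}\ \sum_{j\le\ell<T}\exp h_{(v,\ell)}(R). \tag{7}$$

It is either zero or at least $1$, and initially it is at most $T|V|\exp M$.

*The Stopping.* If $w(R,j)=0$, we declare $R$ a leaf. If $j=T$, then (5) is immediate. If $j<T$, then $R$ misses every $X_{(v,j)}$. By (6), $y(\lambda)\in R$ then implies $\sigma(\lambda)>\rho_j\ge r(R)$, so (5) holds again.

*The Branching.* Suppose $w(R,j)>0$. Normalize the nonzero terms of (7) to a probability vector $(\pi_e)$, and let $G_e=\prod_i[l_i^e,L_i^e]$ be the corresponding guesses for $R$. Define

$$L_i=\min\{t:\pi\{e:L_i^e\le t\}\ge\tfrac13\},\qquad l_i=\max\{t:\pi\{e:l_i^e\ge t\}\ge\tfrac13\}.$$

If $l_i>L_i$, lower $l_i$ to $L_i$. In every case,

$$\pi\{e:L_i^e\le L_i\}\ge\tfrac13,\qquad \pi\{e:l_i^e\ge l_i\}\ge\tfrac13. \tag{8}$$

If $l_i<L_i$, each of the events $L_i^e<L_i$ and $l_i^e>l_i$ has $\pi$-probability below $1/3$. So $[l_i,L_i]\subset[l_i^e,L_i^e]$ with $\pi$-probability at least $1/3$. It follows that $G=\prod_i[l_i,L_i]$ satisfies

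$$r(G)^2\le3\sum_e\pi_e\,r(G_e)^2\le\tfrac3{16}\rho_j^2\le\rho_{j+1}^2 .$$

Cut $R$ successively along the $2n$ hyperplanes $y_i=l_i$ and $y_i=L_i$, each time continuing with the part on the side of $G$. This produces at most $2n$ *side boxes* $R'$, which receive the states $(R',j)$. It also produces the *central box* $R\cap G$, which, if nonempty, receives the state $(R\cap G,j+1)$.

*The Counting.* Passing to the central box does not increase the weight. By (8) and (b), passing to a side box multiplies it by at most

$$\tfrac23+\tfrac13\exp(-1)<\exp(-1/5).$$

Put $E=\lfloor5M+5\log(T|V|)\rfloor+1$. A branch stops at the latest after $T$ central steps or after $E$ side steps.

Let $f(a,a')$ be the largest number of leaves below a state with $a$ central steps and $a'$ side steps remaining. Then $f(0,a')=f(a,0)=1$ and

$$f(a,a')\le f(a-1,a')+2n\,f(a,a'-1).$$

By induction, $f(T,E)\le\binom{T+E}{E}(2n)^E\le(2n(T+1))^E$. □

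## 3. Prescribed and Random Diagonalizations

We now bound the depth of the convex hull of a finite set of vectors of norm at most one. For probability vectors $\lambda,p$ on a finite set, let $H(\lambda)$ be the entropy and $\mathrm{KL}(\lambda\|p)=\sum_j\lambda_j\log(\lambda_j/p_j)$ the relative entropy. We use the standard inequalities

$$\mathbb E_\lambda f\le\mathrm{KL}(\lambda\|p)+\log\mathbb E_pe^f,\qquad \sum_j\big(\sqrt{\lambda_j}-\sqrt{p_j}\big)^2\le\mathrm{KL}(\lambda\|p). \tag{9}$$

A finite family $(x^j)$ in $\mathbb R^n$ is called *$\kappa$-stable* if for every $p$ there is $\delta\in\mathbb R^n_+$ with $|\delta|\le1/20$ such that

$$\mathrm{KL}(\lambda\|p)\le\kappa\quad\Longrightarrow\quad|\mathbb E_\lambda x_i-\mathbb E_px_i|\le\delta_i\ \text{ for all }i .$$

The vector $\delta$ must not depend on $\lambda$. Part (ii) of the next lemma uses a weighted Pinsker inequality of the type proved by Bolley and Villani [5].

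**LEMMA 3.1.** *The following holds for large $n$.*

*(i) If $|x^j|\le\rho$ and $\|x^j\|_\infty\le\tau$ for all $j$, where $\rho^2/\tau\le n^{1/3}$, then the family is $\kappa$-stable with $\kappa=\log n/(400\,\tau\sqrt n)$.*

*(ii) If $\sum_i\exp\big(n(x_i^j)^2/160\big)\le3n$ for all $j$, then the family is $10^{-6}$-stable.*

*Proof.* (i) Let $\Lambda=(\log n)/10$ and $s_i^2=\mathbb E_px_i^2$. For $|z|\le\Lambda$ we have $e^z\le1+z+e^\Lambda z^2/2$. Applying (9) to $f=\pm\theta x_i$, with $0<\theta\le\Lambda/\tau$, gives

$$|\mathbb E_\lambda x_i-\mathbb E_px_i|\le\frac\kappa\theta+\frac{\theta e^\Lambda s_i^2}2 .$$

With $\theta=\min\{\Lambda/\tau,\sqrt{2\kappa e^{-\Lambda}}/s_i\}$, the right side is at most

$$\delta_i=\kappa\tau/\Lambda+s_i\sqrt{2\kappa e^\Lambda}.$$

Since $\sum_is_i^2\le\rho^2$,

$$|\delta|\le\frac1{40}+\Big(\frac{n^{-1/15}\log n}{200}\Big)^{1/2}\le\frac1{20}.$$

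(ii) Let $f=\sqrt{n/160}\,x_i$ and $Z_i=\mathbb E_pe^{f^2}$. By the Cauchy–Schwarz inequality and both parts of (9),

$$(\mathbb E_\lambda f-\mathbb E_pf)^2\le2\kappa\,(\mathbb E_\lambda f^2+\mathbb E_pf^2)\le2\kappa(\kappa+2\log Z_i).$$

Take $\delta_i^2=320\kappa(\kappa+2\log Z_i)/n$. The hypothesis gives $\sum_iZ_i\le3n$, hence $\sum_i\log Z_i\le n\log3$. For $\kappa=10^{-6}$ we obtain $|\delta|^2<1/400$. □

**LEMMA 3.2.** *Let $n$ be large and let $U\subset\mathbb R^n$ be finite. Suppose that each $u\in U$ is written as $u=a(u)+z(u)$, where the family $(a(u))_{u\in U}$ is $\kappa$-stable and $\|z(u)\|_1\le\beta$, with $0<\beta\le n^{1/3}$. Then $\operatorname{conv}U$ has depth at most*

$$M=\kappa^{-1}\log|U|+800\,\beta\sqrt n .$$

*Proof.* Let $Z$ consist of the $2n$ signed coordinate vectors of length $\beta$. By Lemma 3.1(i), $Z$ is $\kappa'$-stable with $\kappa'=\log n/(400\beta\sqrt n)$. For each $u$, fix a probability vector $q_u$ on $Z$ with mean $z(u)$. For a probability vector $\lambda$ on $U$, put $\lambda'=\sum_u\lambda_uq_u$. Define

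$$F(\lambda)=\frac{H(\lambda)}\kappa+\frac{H(\lambda')}{\kappa'},\qquad h(R)=\max\{F(\lambda):y(\lambda)\in R\},$$

where $\max\emptyset=-\infty$. Since $0\le F\le M$, the function $h$ satisfies (a), and it is clearly monotone.

To prove (b), let $p$ attain $h(R)$, let $y(\lambda)\in R$, and put $p_t=(1-t)p+t\lambda$. We have the identity

$$H(p_t)=(1-t)H(p)+tH(\lambda)+(1-t)\mathrm{KL}(p\|p_t)+t\,\mathrm{KL}(\lambda\|p_t),$$

and likewise for the primed vectors. Insert these in $F(p_t)\le F(p)$ and drop the nonnegative terms involving $\mathrm{KL}(p\|p_t)$ and $\mathrm{KL}(p'\|p_t')$. Dividing by $t$ and letting $t\downarrow0$ yields

$$F(p)-F(\lambda)\ge\frac{\mathrm{KL}(\lambda\|p)}\kappa+\frac{\mathrm{KL}(\lambda'\|p')}{\kappa'}. \tag{10}$$

Let $\delta$ and $\delta'$ be given by stability at $p$ and $p'$. Take as guess the box $G$ with centre $y(p)$ and half-edges $\delta_i+\delta_i'+1/(40\sqrt n)$. Its radius is at most $1/8$.

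If $F(\lambda)>h(R)-1$, then (10) gives $\mathrm{KL}(\lambda\|p)\le\kappa$ and $\mathrm{KL}(\lambda'\|p')\le\kappa'$. The point $y(\lambda)$ is the sum of $\mathbb E_\lambda a$ and the mean of $\lambda'$, so it lies in the interior of $G$. This proves (b). □

**LEMMA 3.3.** *Let $n$ be large, let $1\le m\le\sqrt n$, and let $u$ be uniform on the unit sphere. With probability at least $1-3(n+1)^{-4m}$ we can write $u=a+z$, where*

$$\sum_i\exp(na_i^2/160)\le3n,\qquad\|z\|_1\le\frac{10\,m\log n}{\sqrt n}.$$

*Proof.* Write $u=g/|g|$ with $g$ standard Gaussian. Put $\zeta=2\sqrt{\log n}$ and $t=4m\log(n+1)$. Let $g'$ keep the entries of $g$ of absolute value at most $\zeta$, and let $g''=g-g'$. Each of the following three events fails with probability at most $e^{-t}$.

First, $|g|\ge\sqrt n/2$. The Chernoff bound for the chi-square distribution gives failure probability at most $e^{-0.3n}$.

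Second, $\|g''\|_1\le t+1$. Indeed,

$$\mathbb Ee^{|g_i''|}\le1+2e^{1/2}\,\mathbb P(g_i>\zeta-1)\le1+1/n .$$

Hence $\mathbb Ee^{\|g''\|_1}\le e$, and Markov's inequality applies.

Third, $\sum_i\exp((g_i')^2/40)\le3n$. The terms are independent, lie in $[1,n^{1/10}]$ and have mean below $2$. Hoeffding's inequality gives failure probability at most $\exp(-2n^{4/5})$.

When all three events occur, take $a=g'/|g|$ and $z=g''/|g|$. □

We call a finite set $V$ an *$\eta$-certificate* for (QP), where $\eta\ge0$, if every $y\in\Omega$ equals $y(\lambda)$ for some $\lambda$ on $V$ with $\sum_v\lambda_v\phi(v)\ge\alpha-\eta$. This notion does not depend on the coordinates.

**THEOREM 3.4.** *Let $n$ be large and $1\le m\le\sqrt n$. Suppose that (QP), with any number of constraints, has an $\eta$-certificate $V$ with $|V|\le(n+1)^m$. Put $\varepsilon=\eta+2^{-n}\omega$. Then*

*(i) $\mathcal T(\varepsilon)\le n^{O(\sqrt{mn})}$ in every diagonalization;*

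*(ii) $\mathcal T(\varepsilon)\le n^{O(m\log n)}$ with probability at least $1-1/n$ in a random diagonalization.*

*Proof.* We first bound the depth $M$ of the sets $\operatorname{conv}U_v$.

In case (i), split $u\in U_v$ into the part $a(u)$ formed by its entries of absolute value at most $m^{-1/2}$ and the remainder $z(u)$. Then $\|z(u)\|_1\le\sqrt m\,|u|^2\le\sqrt m$. Apply Lemma 3.1(i) with $\rho=1$ and $\tau=m^{-1/2}$, and then Lemma 3.2 with $\beta=\sqrt m$. This gives $M\le1600\sqrt{mn}$.

In case (ii), the sets $U_v$ together contain at most $(n+1)^{2m}$ nonzero vectors, and each of these is uniform on the sphere. With probability at least $1-3(n+1)^{-2m}\ge1-1/n$, they all decompose as in Lemma 3.3. Lemmas 3.1(ii) and 3.2 then give

$$M\le10^6m\log(n+1)+8000\,m\log n.$$

Now apply Theorem 2.1 with $T=n$. We have $\log(n|V|)=O(m\log n)$, and $m\log n=O(\sqrt{mn})$. So (4) has the stated size in both cases.

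Let $R$ be a leaf and $y\in R\cap\Omega$, and take $\lambda$ from the certificate. By (3), (5) and Lemma 1.1,

$$\phi(y)-s_R(y)\ge\alpha-\eta+\sigma(\lambda)^2-r(R)^2\ge\alpha-\eta-4^{-n}n\omega\ge\alpha-\varepsilon .$$

Thus $R$ is $\varepsilon$-fathomed. □

For a problem in $\mathcal P(n,m)$, the vertices of $\Omega$ form a $0$-certificate with at most $\binom{n+m}n\le(n+1)^m$ points. This proves the upper bounds in Theorem 1.2.

**REMARK.** Consider a simplicial branch and bound method that bounds $\phi$ on each simplex by its affine interpolant. If it terminates with tolerance $\eta$, the vertices of its final simplices form an $\eta$-certificate. Suppose that their number $N$ satisfies $n+1\le N\le(n+1)^{\lfloor\sqrt n\rfloor}$. Theorem 3.4 then gives, with high probability in random coordinates, a rectangular tree with $N^{O(\log n)}$ leaves and tolerance $\eta+2^{-n}\omega$. Theorem 4.4 below shows that the exponent $\log n$ is necessary already for $N=n+1$.

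## 4. The Test Problems and the Lower Bounds

### TEST PROBLEM 1

Let $d=\lfloor n/(2m)\rfloor$. The vector $y\in\mathbb R^n$ consists of $m$ groups of $d$ pairs $(x_{aj},z_{aj})$, together with $n-2md$ spare variables $t_i$. We minimize $-|y|^2$ subject to

$$-x_{aj}\le z_{aj}\le x_{aj},\qquad t_i\ge0,\qquad\sum_jx_{1j}+\sum_it_i\le1,\qquad\sum_jx_{aj}\le1\quad(2\le a\le m).$$

These $n+m$ inequalities define a product of $m$ simplices, and $\omega=2m$. The box $B$ has edges $[-1,1]$ for the variables $z_{aj}$ and $[0,1]$ for the others.

The proof below is a biased adversary argument, similar to the asymmetric Prover–Delayer games of [4].

**THEOREM 4.1.** *Let $n$ be large and $1\le m\le\sqrt n$. In its given coordinates, Test Problem 1 satisfies $\mathcal T(\omega)\ge n^{\Omega(\sqrt{mn})}$. For $m=1$, longest-edge bisection needs at least $2^{\lfloor n/2\rfloor-4}$ leaves before all of them are $\omega$-fathomed.*

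*Proof.* Put $k=\lfloor\sqrt{d/8}\rfloor$ and $p=d^{-1/4}\le1/2$. The *test values* of a pair are $(0,0)$, $(1/k,1/k)$ and $(1/k,-1/k)$.

Given a tree with $\omega$-fathomed leaves, we walk randomly from its root to a leaf. Initially all pairs are *free*, and along the way some of them are assigned a test value. We maintain the following invariant. The current box contains every point in which the spare variables vanish, the assigned pairs have their assigned values, and the free pairs have arbitrary test values.

At a cut, if some child satisfies the invariant, we move to the first such child. Otherwise the cut is in a coordinate of a free pair, and that pair has test values strictly on both sides of it. Choose a child whose side contains $(0,0)$. The side of the other child then contains a nonzero test value, and we fix one.

Call a group *full* if $k$ of its pairs have been assigned nonzero values. If the group of the pair is full, we assign $(0,0)$. If it is not, we toss a coin, and assign the nonzero value with probability $p$ and $(0,0)$ otherwise. We then move to the corresponding child, which preserves the invariant. Different sequences of outcomes lead to different leaves.

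At the final leaf $R$, let $y$ be the point of the invariant whose free pairs are all $(0,0)$. It is feasible, since each group has at most $k$ nonzero pairs. The $z$-coordinate of each free pair contributes at least $1/k^2$ to $s_R(y)$. By (2), at most $4mk^2\le md/2$ pairs are free.

If at least $mk/4$ nonzero values were assigned, the probability of this leaf is at most $p^{mk/4}=d^{-mk/16}$. Otherwise fewer than $m/4$ groups are full, so at least $md/4$ coins were tossed. The probability of the leaf is then at most

$$(1-p)^{md/4}\le\exp(-md^{3/4}/4)\le d^{-mk/16}.$$

The tree therefore has at least $d^{mk/16}$ leaves. Since $d\ge\lfloor\sqrt n/2\rfloor$ and $mk=\Omega(\sqrt{mn})$, the first assertion follows.

Now let $m=1$. The first $d$ bisections on any branch halve the edges $[-1,1]$. A box produced by $j\le d$ bisections contains the feasible point $0$ and has $s_R(0)=d-j$. By (2) it must be cut again if $j<d-4$. □

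**REMARK.** Rescaling the variables by distinct positive factors gives a diagonal $Q$ with distinct eigenvalues and leaves $\mathcal T$ unchanged. Completion of squares and spectral decomposition then both return the given axes.

### TEST PROBLEM 2

Let $n$ be large and $1\le m\le n^{1/4}$. Put

$$k=\Big\lfloor\frac{\log n}{20000}\Big\rfloor,\qquad K=mk,\qquad q=\Big\lfloor\frac nK\Big\rfloor,\qquad D=\lceil mn^{1/20}\rceil,\qquad N=\lceil Dn^{1/20}\rceil .$$

For large $n$,

$$NK/q\le8m^3k^2n^{-9/10}\le n^{-1/8}. \tag{11}$$

Choose $K$ disjoint subsets of $\{1,\dots,n\}$, called *cells*, with $q$ elements each. Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_m$, each containing $k$ cells. Let $W$ be a $D\times n$ matrix with independent standard Gaussian entries, and let $\Pi$ be the orthogonal projection onto $\ker W$. The problem is

$$\min\Big\{-|Wx|^2-n^{-2}|\Pi x|^2:\ x\ge0,\ \ \sum_{j\in I_a}x_j\le1\ \ (1\le a\le m)\Big\}. \tag{12}$$

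It belongs to $\mathcal P(n,m)$.

A *transversal* is a set $S$ consisting of one element from each cell. The corresponding *test point* is $k^{-1}\mathbf 1_S$, and it is feasible. We shall show that an $\omega$-fathomed box, in any diagonalization, contains only a small fraction of the $q^K$ test points.

The first lemma is a form of the Erdős–Rado sunflower lemma [12] with a bound on the core. Its proof is the usual passage to a spread family, as in [1].

**LEMMA 4.2.** *Let $\mathcal A$ be a family of more than $(NK/q)^{K/2}q^K$ transversals. Then $\mathcal A$ has members $S_0\cup P_1,\dots,S_0\cup P_N$, where $S_0,P_1,\dots,P_N$ are pairwise disjoint and $|S_0|<K/2$.*

*Proof.* Write $\mathcal A_S$ for the family of members containing $S$. Choose $S_0$ maximal subject to $|\mathcal A_{S_0}|\ge(NK)^{-|S_0|}|\mathcal A|$. This is possible because the empty set satisfies the condition.

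Since $|\mathcal A_{S_0}|\le q^{K-|S_0|}$, we have $|\mathcal A|\le(NK/q)^{|S_0|}q^K$. As $NK<q$, this forces $|S_0|<K/2$.

By maximality, each element outside $S_0$ lies in fewer than $|\mathcal A_{S_0}|/(NK)$ members of $\mathcal A_{S_0}$. Fewer than $N$ chosen members use fewer than $NK$ such elements, so some member of $\mathcal A_{S_0}$ avoids them all. The $N$ members can thus be chosen one after another. □

Put $t=16\sqrt k$ and $p=\mathbb P(g\ge t+1)$, where $g$ is a standard normal variable. Then

$$p\ge(2\pi)^{-1/2}e^{-(t+2)^2/2}\ge e^{-163k}\ge n^{-1/100}. \tag{13}$$

We call vectors $G_1,\dots,G_N\in\mathbb R^D$ *confined* if there is a finite family $(a_i)$ in $\mathbb R^D$ such that

$$\sum_ia_ia_i^T\preceq I,\qquad\sum_i|a_i|^2\ge D/2,\qquad\langle a_i,G_s\rangle\le t|a_i|\ \text{ for all }i,s. \tag{14}$$

The next lemma is what allows us to handle all diagonalizations at once. It rests on two standard facts.

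- *Gaussian concentration* [6, Theorem 5.6]. If $f$ is $L$-Lipschitz and $G$ is a standard Gaussian vector, then $f(G)-\mathbb Ef(G)$ is at least $\theta>0$ with probability at most $\exp(-\theta^2/(2L^2))$. The same holds for $-f$.
- *Symmetrization and contraction* [15, Lemma 6.3 and Theorem 4.12]. If $\psi$ is $1$-Lipschitz with $\psi(0)=0$, and $G_1,\dots,G_N$ are independent standard Gaussian vectors in $\mathbb R^D$, then

$$\mathbb E\sup_{|u|=1}\Big|\frac1N\sum_s\psi(\langle u,G_s\rangle)-\mathbb E\psi(g)\Big|\le\frac4N\,\mathbb E\Big|\sum_sG_s\Big|\le4\sqrt{D/N}. \tag{15}$$

**LEMMA 4.3.** *Independent standard Gaussian vectors $G_1,\dots,G_N\in\mathbb R^D$ are confined with probability at most $\exp(-NDp^2/16)$.*

*Proof.* Let $\psi(z)=\max\{z-t,0\}$, so that $\mathbb E\psi(g)\ge p$. Define

$$f(G_1,\dots,G_N)=\inf_\nu\ \frac1N\sum_s\int\psi(\langle u,G_s\rangle)\,d\nu(u).$$

Here $\nu$ ranges over the finitely supported probability measures on the unit sphere with $\int uu^Td\nu\preceq(2/D)I$.

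If (14) holds, give each direction $a_i/|a_i|$ with $a_i\ne0$ a mass proportional to $|a_i|^2$. This measure is admissible and shows that $f=0$.

Every admissible $\nu$ satisfies $\int|\langle u,z\rangle|\,d\nu\le\sqrt{2/D}\,|z|$ for all $z$. Hence $f$ is Lipschitz on $\mathbb R^{ND}$ with constant $\sqrt{2/(ND)}$.

An average over $u$ is at least the infimum over $u$. So (15) gives

$$\mathbb Ef\ge p-4\sqrt{D/N}\ge p-4n^{-1/40}\ge p/2,$$

where the last step uses (13). Gaussian concentration with $\theta=p/2$ gives the stated bound on $\mathbb P(f=0)$. □

**THEOREM 4.4.** *With probability tending to $1$ as $n\to\infty$, uniformly for $1\le m\le n^{1/4}$, problem (12) satisfies*

$$\mathcal C(\omega)\ge n^{K/16}=n^{\Omega(m\log n)} .$$

*Proof.* We first show that, with probability tending to $1$, the matrix $W$ has the following two properties.

(A) It has rank $D$, and $|Wx|\le2\sqrt{mD}$ for all feasible $x$.

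(B) For every $1\le j\le K$ and all pairwise disjoint $j$-element sets $P_1,\dots,P_N\subset\{1,\dots,n\}$, the vectors $j^{-1/2}W\mathbf 1_{P_s}$ are not confined.

The rank is $D$ almost surely. It is enough to check the inequality in (A) at the vertices of the feasible set. There are at most $(n+1)^m$ of them, and each has norm at most $\sqrt m$. By Gaussian concentration, (A) fails with probability at most $(n+1)^me^{-D/2}$, which tends to $0$.

In (B) there are at most $(n+1)^{KN}$ choices of the sets. For each choice the vectors are independent and standard Gaussian. By Lemma 4.3, (B) fails with probability at most

$$\exp\big(N[K\log(n+1)-Dp^2/16]\big).$$

This tends to $0$, because $Dp^2\ge mn^{3/100}$ by (13), while $K\log(n+1)=O(m\log^2n)$.

Fix $W$ satisfying (A) and (B). The map $x\mapsto(Wx,\Pi x/n)$ is an isomorphism onto $\mathbb R^D\times\ker W$, and it carries the objective to minus the squared norm. Every normalized diagonalization therefore has the form

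$$y_i=\langle a_i,Wx\rangle+n^{-1}\langle a_i',\Pi x\rangle,\qquad i=1,\dots,n, \tag{16}$$

where the pairs $(a_i,a_i')$ form an orthonormal basis of $\mathbb R^D\times\ker W$. In particular,

$$\sum_ia_ia_i^T=I,\qquad\sum_i|a_i|^2=D. \tag{17}$$

Feasible points satisfy $|x|\le\sqrt m$, so (A) gives $|y|^2\le5mD$. Consequently $\omega\le5mD$.

Suppose that an $\omega$-fathomed box $R=\prod_i[l_i,L_i]$, in some coordinates (16), contains more than $(NK/q)^{K/2}q^K$ test points. By Lemma 4.2 it contains test points

$$x^s=x^0+k^{-1}\mathbf 1_{P_s},\qquad s=1,\dots,N.$$

Here $x^0=k^{-1}\mathbf 1_{S_0}$ is feasible, and the sets $P_s$ are pairwise disjoint with a common size $j>K/2$. Let $y^s$ be the image of $x^s$ under (16), and put $G_s=j^{-1/2}W\mathbf 1_{P_s}$.

After changing the signs of some basis vectors, we may assume that $L_i-y_i^1\le y_i^1-l_i$ for all $i$. By (2), the corner $L=(L_1,\dots,L_n)$ then satisfies

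$$|L-y^1|^2\le s_R(y^1)\le10mD,\qquad\text{so}\qquad|L|\le(\sqrt{10}+\sqrt5)\sqrt{mD}.$$

The inequalities $y_i^s\le L_i$ and formula (16) give, for all $i$ and $s$,

$$\langle a_i,G_s\rangle\le\tau_i,\qquad\text{where}\quad\tau_i=\frac k{\sqrt j}\Big(|L_i|+|\langle a_i,Wx^0\rangle|+\frac{\sqrt m}n\Big).$$

By (17) and (A), the vector with entries $\langle a_i,Wx^0\rangle$ has norm at most $2\sqrt{mD}$. Since $k^2/j\le2k/m$, we obtain

$$|\tau|^2\le\frac{2k}m\Big((\sqrt{10}+\sqrt5+2)\sqrt{mD}+\sqrt{m/n}\Big)^2\le128\,kD=\frac{t^2D}2 .$$

The indices with $\tau_i>t|a_i|$ therefore contribute at most $D/2$ to $\sum_i|a_i|^2$. By (17), the remaining vectors $a_i$ satisfy (14). Thus $G_1,\dots,G_N$ are confined, which contradicts (B).

It follows from (11) that every $\omega$-fathomed box contains at most a fraction $n^{-K/16}$ of the test points. A cover of the feasible set must contain all of them. □

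This completes the proof of Theorem 1.2.

## 5. Concluding Remarks

For strictly concave problems with $m\le n^{1/4}$, the two choices left open in the method of [2] have different effects. Optimal branching gives the worst-case size $n^{\Theta(\sqrt{mn})}$. Optimal diagonalization lowers it to $n^{\Theta(m\log n)}$, and a rotation drawn without looking at the constraints already reaches this order. Choosing new axes at every node, allowing overlaps, and omitting the infeasible part of $B$ cannot lower it further. To reach the size $n^{O(m)}$ of vertex enumeration, one must change the bound or the shape of the pieces.

The results have the following limits.

(1) They measure the size of the cover that closes the gap. The rule of Section 2 uses the set $V$, so it is not proposed as a faster way to solve (QP) than enumerating vertices. Its purpose is to show that the lower bounds have the right order.

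(2) They are asymptotic. We have not optimized the constants, and the threshold on $n$ in Theorem 4.4 is far beyond practical dimensions.

(3) The restriction $m\le n^{1/4}$ is needed only for Theorem 4.4, where it enters through (11). Theorems 3.4 and 4.1 hold for $m\le\sqrt n$. We leave open the worst case for larger $m$ and for indefinite $Q$.
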